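# MULTISTAGE STOCHASTIC PROGRAMMING DUALITY BY TRUNCATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** A short proof is given of Rockafellar's duality theorem for stochastic programs on a finite scenario tree with linear dynamics and lower semicontinuous proper convex costs of Fenchel type. Both cases of the theorem are covered: general costs under strict feasibility, and piecewise linear-quadratic costs under mere feasibility of either problem. The primal and dual variables are confined to boxes, and the saddle value is studied as a function of the two radii. In the piecewise linear-quadratic case this value is always given by one of finitely many polynomials, which forces it to become constant if either optimal value is finite. No use is made of Fenchel's duality theorem, the Frank-Wolfe theorem, the Farkas lemma, or the calculus of piecewise linear-quadratic functions. The accompanying optimality conditions and nodewise decomposition are recovered as well.

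## 1. Introduction

A duality theorem in stochastic programming has two jobs to do. It must identify the dual problem, by tracing how prices travel against the flow of information, and it must show that optimal values agree and are attained. On a finite scenario tree the first job is linear algebra. The difficulty lies in the second, above all when no constraint qualification is imposed.

The theorem at issue is that of Rockafellar [1; Theorem 6], for a convex model with linear dynamics that grew out of Rockafellar and Wets [2]. It says that strict feasibility of either problem closes the duality gap and, if the value is finite, gives the other problem an optimal solution. When the costs are piecewise linear-quadratic, ordinary feasibility is enough.

In [1] this is deduced from extended Fenchel duality, which is quoted from Rockafellar [3] in the general case and from Rockafellar and Wets [4; 11.42] in the piecewise linear-quadratic case. The latter result stands on a considerable calculus, due in part to Sun [5]: the functions in question keep their form under conjugacy and parametric minimization, and they have subgradients throughout their domains. The recent treatment by Vielma [6; §2] also draws on [4]. For stochastic duality on general probability spaces, which is outside our scope, see Pennanen and Perkkiö [7].

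The calculus can be bypassed by imitating the classical theory of quadratic programming; cf. Dorn [8]. That is the shortest earlier route we know, but it calls on three polyhedral results, each needing its own proof. The theorem of Frank and Wolfe [9] produces a minimizer, the Farkas lemma produces a multiplier, and the closedness of linear images of polyhedral sets handles infeasibility.

Here one argument replaces all three. When the primal and dual variables are confined to boxes, a saddle point exists. In the piecewise linear-quadratic case it solves one of finitely many systems of linear equations, so the saddle value is one of finitely many polynomials in the two radii. A polynomial that stays bounded along a sequence tending to infinity is constant. Equality of the optimal values and existence of both optimal solutions come from this together. The only theorems of convex analysis we quote are that a finite convex function has subgradients and that conjugacy is an involution.

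The ingredients have precedents. Minimization over bounded sets of growing size underlies the proof of the Frank-Wolfe theorem by Blum and Oettli [10]; see also Eaves [11]. Bounding the multipliers amounts to using the penalty function of Zangwill [12]. Bounds on the variables enter the derivations of linear programming duality from the minimax theorem by Adler, by Brooks and Reny, and by von Stengel; see [13]. Enumeration of active sets, and the constancy of a quadratic on each resulting set of stationary points, are standard in parametric quadratic programming. They appear recently in Lee, Li and Pham [14; §3], where the Frank-Wolfe theorem and the multiplier rule are inputs.

What is offered as new is the two-radius argument, which makes such inputs unnecessary. The strictly feasible case comes from the same construction by the customary bound on multipliers, and no novelty is claimed for it. The model and the conclusions of §§4–5 belong to [1].

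## 2. Tree Model and Adjoint Dynamics

Let $I$ be the node set of a finite tree with root $0$. A node $i\ne0$ is reached from its parent $i_-$ with probability $\tau_i>0$. The children $i_+$ of $i$ make up a set $I_+(i)$, over which these probabilities sum to 1 unless the set is empty. Put $\pi_0=1$ and $\pi_i=\tau_i\pi_{i_-}$, and write
$$E_i\{w_{i_+}\}=\sum_{i_+\in I_+(i)}\tau_{i_+}w_{i_+},$$
this being $0$ at a terminal node.

Node $i$ carries a control $u_i\in\mathbb R^{n_i}$, a dual control $v_i\in\mathbb R^{m_i}$, and primal and dual states $x_i,y_i\in\mathbb R^{d_i}$. A vector $a$ and matrices $A_i,B_i,C_i,D_i$ of matching sizes are given, and $*$ marks a transpose. The two dynamical systems are
$$x_0=a,\qquad x_i=A_ix_{i_-}+B_iu_{i_-}\quad\text{for } i\neq0, \tag{2.1}$$
$$y_i=E_i\{A_{i_+}^*y_{i_+}\}+C_i^*v_i\quad\text{for } i\in I. \tag{2.2}$$

A letter without a subscript will stand for a whole family, as in $u=\{u_i\}_{i\in I}$. Each space of such families is given the inner product
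$$\langle u,u'\rangle=\sum_{i\in I}\pi_i\,u_i\cdot u_i'. \tag{2.3}$$
Define linear operators by
$$(Ax)_i=A_ix_{i_-},\quad (Bu)_i=B_iu_{i_-},\quad (Cx)_i=C_ix_i,\quad (Du)_i=D_iu_i,$$
with $(Ax)_0=(Bu)_0=0$. Let $\hat a$ be the family equal to $a$ at the root and $0$ elsewhere. Since the tree is finite, $A$ is nilpotent, so $R=(\mathrm{Id}-A)^{-1}$ exists. Set
$$\hat D=D+CRB,\qquad \hat q=q-CR\hat a,$$
where $q$ is a given family of vectors $q_i\in\mathbb R^{m_i}$.

**Theorem 1** (elimination of states). *With respect to (2.3), the adjoints of $A$ and $B$ are*
$$(A^*y)_i=E_i\{A_{i_+}^*y_{i_+}\},\qquad (B^*y)_i=E_i\{B_{i_+}^*y_{i_+}\}.$$
*The systems (2.1) and (2.2) have unique solutions $x=X(u)$ and $y=Y(v)$, and these satisfy*
$$\hat q-\hat Du=q-Cx-Du,\qquad \hat D^*v=B^*y+D^*v,\qquad \langle\hat q,v\rangle=\langle q,v\rangle-a\cdot y_0. \tag{2.4}$$

**Proof.** To get the adjoints, group the terms of $\langle y,Ax\rangle$ and $\langle y,Bu\rangle$ by parent and use $\pi_{i_+}=\pi_i\tau_{i_+}$. The systems then read $x=Ax+Bu+\hat a$ and $y=A^*y+C^*v$. Hence $X(u)=R(Bu+\hat a)$ and $Y(v)=R^*C^*v$, and (2.4) follows by substitution. □

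## 3. Duality by Truncation

The tree plays no part in this section. A convex function $\phi$ with values in $(-\infty,\infty]$ is *proper* if $\operatorname{dom}\phi=\{u\mid\phi(u)<\infty\}$ is nonempty. It is *piecewise linear-quadratic* if $\operatorname{dom}\phi$ is the union of finitely many polyhedral sets, called pieces, on each of which $\phi$ agrees with a polynomial of degree at most 2.

The conjugate of $\phi$ is $\phi^*(g)=\sup_u\{g\cdot u-\phi(u)\}$. We write $g\in\partial\phi(u)$, and call $g$ a subgradient at $u$, when $u$ attains this supremum. Relative interior is abbreviated to "ri" and lower semicontinuous to "lsc." Two basic facts will be taken from [15; Theorems 23.4 and 12.2].

- **(F1)** A finite convex function on $\mathbb R^m$ has a subgradient at every point.
- **(F2)** If $\phi$ is lsc, proper and convex, then so is $\phi^*$, and $\phi^{**}=\phi$.

Let $\phi$ and $\psi$ be lsc proper convex functions on $\mathbb R^n$ and $\mathbb R^m$, and let $p\in\mathbb R^n$, $q\in\mathbb R^m$ and $D\in\mathbb R^{m\times n}$ be arbitrary. The problems to be compared are
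$$(\mathcal P)\qquad\text{minimize }\ \Phi(u)=p\cdot u+\phi(u)+\psi(q-Du),$$
$$(\mathcal D)\qquad\text{maximize }\ \Psi(v)=q\cdot v-\psi^*(v)-\phi^*(D^*v-p).$$
Call their optimal values $\alpha$ and $\beta$. Throughout, feasible solutions are required to have finite objective value, and optimal solutions are required to be feasible.

In terms of $w=(u,z)\in\mathbb R^{n+m}$, put
$$f(w)=p\cdot u+\phi(u)+\psi(z),\qquad G(w)=q-Du-z,\qquad K(w,v)=f(w)+v\cdot G(w).$$
The function $f$ is lsc, proper and convex. If $\phi$ and $\psi$ are piecewise linear-quadratic, so is $f$, its pieces being products of theirs. The definitions give
$$\alpha=\inf\{f(w)\mid G(w)=0\},\qquad \Psi(v)=\inf_wK(w,v),\qquad\text{hence }\ \beta\le\alpha. \tag{3.1}$$

Now introduce the boxes $W(r)=[-r,r]^{n+m}$ and $V(s)=[-s,s]^m$. Fix $r_0>0$ such that $W(r_0)$ meets $\operatorname{dom}f$. For $r,s\ge r_0$ consider the finite number
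$$\mu(r,s)=\min_{w\in W(r)}\ \max_{v\in V(s)}K(w,v)=\min_{w\in W(r)}\big\{f(w)+s|G(w)|_1\big\},$$
where $|\cdot|_1$ is the $\ell^1$ norm.

As a function of $s$, this is *concave and nondecreasing*, being a minimum of nondecreasing affine functions. As a function of $r$, it is *convex and nonincreasing*, because the minimand is convex and the condition $w\in W(r)$ is jointly convex in $(w,r)$ and weakens as $r$ grows. The monotone limits will be denoted by $\mu(r,\infty)$ and $\mu(\infty,s)$.

**Theorem 2** (truncated saddle points). *For all $r,s\ge r_0$ there exist $\bar w\in W(r)$ and $\bar v\in V(s)$ such that*
$$K(\bar w,v)\le\mu(r,s)\le K(w,\bar v)\quad\text{for all } w\in W(r),\ v\in V(s). \tag{3.2}$$
*Furthermore, with infinite values allowed and $\min\emptyset=\infty$,*
$$\mu(r,\infty)=\min\{f(w)\mid w\in W(r),\ G(w)=0\},\qquad \mu(\infty,s)=\max_{v\in V(s)}\Psi(v). \tag{3.3}$$
*In particular, $\mu(r,\infty)$ decreases to $\alpha$ and $\mu(\infty,s)$ increases to $\beta$.*

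**Proof.** The first inequality in (3.2) holds for any $\bar w$ attaining the minimum that defines $\mu(r,s)$. For the second, use (F1) to choose a subgradient $\bar v$ at $0$ of the finite convex function
$$h(e)=\min_{w\in W(r)}\big\{f(w)+s|G(w)+e|_1\big\}.$$
Since $\bar v\cdot e\le h(e)-h(0)\le s|e|_1$ for all $e$, we have $\bar v\in V(s)$. For $w\in W(r)$, the choice $e=-G(w)$ gives $\mu(r,s)-\bar v\cdot G(w)\le h(-G(w))\le f(w)$, as required.

For a nondecreasing family of lsc functions $g_t$ on a compact set, one has $\min\sup_tg_t=\sup_t\min g_t$. Indeed, if $c$ is the right side, the sets $\{g_t\le c\}$ are nonempty, compact and nested, so they share a point. Applied to $f+s|G|_1$ on $W(r)$, this gives the first formula in (3.3). It gives the second when applied on $V(s)$ to the functions $v\mapsto-\min_{w\in W(r)}K(w,v)$. These are suprema of affine functions, they increase with $r$ to $-\Psi$, and their minima are $-\mu(r,s)$ by (3.2). □

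Piecewise linear-quadratic structure is exploited only in the next theorem.

**Theorem 3** (polynomial values). *If $\phi$ and $\psi$ are piecewise linear-quadratic, there are finitely many polynomials $P_1,\dots,P_J$ such that*
$$\mu(r,s)\in\{P_1(r,s),\dots,P_J(r,s)\}\quad\text{for all } r,s\ge r_0.$$

**Proof.** Fix a finite system of linear inequalities for each piece of $f$. Given $r$ and $s$, take $\bar\zeta=(\bar w,\bar v)$ as in (3.2) and a piece $Z$ containing $\bar w$. On $Z\times\mathbb R^m$, the function $K$ agrees with a polynomial $Q$ of degree at most 2 that depends only on $Z$, and $\mu(r,s)=Q(\bar\zeta)$.

Among the inequalities for $Z$ and the bounds $\pm w_j\le r$, $\pm v_j\le s$, write the ones that are active at $\bar\zeta$ as equations $H\zeta=b(r,s)$. Here $b$ is affine, and each equation involves only $w$ or only $v$. If $(w',v')\in\ker H$, we therefore have $\bar w+tw'\in Z\cap W(r)$ and $\bar v+tv'\in V(s)$ for all small $t$ of either sign. By (3.2), the derivatives of $Q$ at $\bar\zeta$ in the directions $(w',0)$ and $(0,v')$ both vanish. Thus $\bar\zeta$ solves
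$$H\zeta=b(r,s),\qquad \nabla Q(\zeta)\perp\ker H. \tag{3.4}$$
Every solution $\zeta$ of (3.4) gives $Q$ the same value, since $\zeta-\bar\zeta\in\ker H$ and
$$Q(\zeta)-Q(\bar\zeta)=\tfrac12\big[\nabla Q(\zeta)+\nabla Q(\bar\zeta)\big]\cdot(\zeta-\bar\zeta)=0.$$

But (3.4) is a linear system $M\zeta=c(r,s)$ with $M$ constant and $c$ affine. Being solvable, it has the solution $M^\dagger c(r,s)$, where $M^\dagger$ is the pseudoinverse. Hence $\mu(r,s)=Q(M^\dagger c(r,s))$. The polynomial on the right is determined by $Z$ and the set of active inequalities, and for these there are only finitely many choices. □

**Theorem 4** (extended Fenchel duality). *Let $\phi$ and $\psi$ be lsc, proper and convex.*

(a) *If some $u\in\operatorname{ri}\operatorname{dom}\phi$ has $q-Du\in\operatorname{ri}\operatorname{dom}\psi$, then $\alpha=\beta<\infty$, and $(\mathcal D)$ has an optimal solution when this value is finite.*

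(b) *If some $v\in\operatorname{ri}\operatorname{dom}\psi^*$ has $D^*v-p\in\operatorname{ri}\operatorname{dom}\phi^*$, then $\alpha=\beta>-\infty$, and $(\mathcal P)$ has an optimal solution when this value is finite.*

(c) *Let $\phi$ and $\psi$ be piecewise linear-quadratic. If either $\alpha$ or $\beta$ is finite, then $\alpha=\beta$ and both problems have optimal solutions. Hence $\alpha\neq\beta$ only when $\alpha=\infty$ and $\beta=-\infty$.*

**Proof.** We start with (c), which rests on an observation in one variable.

> $(*)$ If a bounded monotone function on $[t_0,\infty)$ agrees at each point with one of finitely many polynomials, then one of those polynomials is constant, and the function eventually equals it.

Indeed, some polynomial agrees with the function along a sequence tending to $\infty$. It is bounded along that sequence and hence constant. Monotonicity fills in between the points of the sequence.

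Suppose $\alpha$ is finite. For each large $r$ the limit $\mu(r,\infty)$ is finite, so Theorem 3 lets us apply $(*)$ to $\mu(r,\cdot)$. We get
$$\mu(r,s)=\mu(r,\infty)=P_j(r,0)\quad\text{for all large } s,$$
where $j$ and the threshold for $s$ may depend on $r$. Now $(*)$ applies to $\mu(\cdot,\infty)$ with the polynomials $P_j(\cdot,0)$, and it shows that $\mu(r,\infty)=\alpha$ for all large $r$. We can therefore choose first $r$ and then $s$ so that
$$\mu(r,\infty)=\mu(r,s)=\mu(r+1,s)=\alpha.$$
A convex nonincreasing function that takes the same value twice keeps that value from then on. Applying this to $\mu(\cdot,s)$, we find that
$$\mu(r,\infty)=\mu(\infty,s)\in\mathbb R\quad\text{for some } r,s. \tag{3.5}$$

If instead $\beta$ is finite, the same reasoning applies to $\nu(r,s)=-\mu(s,r)$. This function has all the monotonicity, convexity and polynomial properties of $\mu$, and $\nu(r,\infty)$ decreases to $-\beta$. The outcome is again (3.5).

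By (3.3), statement (3.5) provides $w$ and $v$ with $G(w)=0$ and $f(w)=\Psi(v)\in\mathbb R$. By (3.1), both are optimal and $\alpha=\beta$. The last assertion of (c) follows from $\beta\le\alpha$.

In (a) we have a point $\hat w\in\operatorname{ri}\operatorname{dom}f$ with $G(\hat w)=0$, so $\alpha<\infty$. In view of (3.1) we may suppose $\alpha$ finite. For each integer $k\ge r_0$ we have $\mu(k,\infty)\ge\alpha$, so (3.2) with $s$ large yields a vector $v^k$ such that
$$f(w)+v^k\cdot G(w)\ge\alpha-1/k\quad\text{for all } w\in W(k). \tag{3.6}$$
The image $S$ under $G$ of the affine hull of $\operatorname{dom}f$ contains $0$ and is thus a subspace. Orthogonal projection of $v^k$ on $S$ preserves (3.6), so we take $v^k\in S$.

Because $\hat w$ is a relative interior point, every $e\in S$ has a positive multiple of the form $G(w)$ with $w\in\operatorname{dom}f$. By (3.6), the sequence $v^k\cdot e$ is then bounded below. The same holds for $-e$, so $\{v^k\}$ is bounded. Any cluster point $\bar v$ satisfies $K(w,\bar v)\ge\alpha$ for all $w$. Thus $\Psi(\bar v)\ge\alpha$, which with (3.1) proves (a).

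For (b), replace $(p,q,D,\phi,\psi)$ by $(-q,-p,-D^*,\psi^*,\phi^*)$. By (F2), the new primal and dual objectives are $-\Psi$ and $-\Phi$, and (a) applies to them. □

The exception in (c) is easy to see in these terms. Take $n=m=1$, $p=q=1$, $D=0$ and $\phi=0$, with $\psi$ equal to $0$ at the origin and $\infty$ elsewhere. Then $\mu(r,s)=s-r$, whose two iterated limits are $\infty$ and $-\infty$.

## 4. Duality on the Scenario Tree

We return to the notation of §2. At each node let there also be given a vector $p_i\in\mathbb R^{n_i}$ and lsc proper convex functions $\phi_i$ on $\mathbb R^{n_i}$ and $\psi_i$ on $\mathbb R^{m_i}$. Use the abbreviations
$$z_i=q_i-C_ix_i-D_iu_i,\qquad g_i=E_i\{B_{i_+}^*y_{i_+}\}+D_i^*v_i-p_i. \tag{4.1}$$
The *full* problems of [1] are
$$(\mathcal P^+)\qquad\text{minimize }\ \sum_{i\in I}\pi_i\big[p_i\cdot u_i+\phi_i(u_i)+\psi_i(z_i)\big]\ \text{ in }(x,u)\text{ subject to (2.1)},$$
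$$(\mathcal D^+)\qquad\text{maximize }\ \sum_{i\in I}\pi_i\big[q_i\cdot v_i-\psi_i^*(v_i)-\phi_i^*(g_i)\big]-a\cdot y_0\ \text{ in }(y,v)\text{ subject to (2.2)}.$$
Substituting $x=X(u)$ and $y=Y(v)$ produces the *reduced* problems $(\mathcal P^-)$ and $(\mathcal D^-)$, with objectives $\Phi^-(u)$ and $\Psi^-(v)$. The conditions of strict feasibility are
$$\exists\,u\ \text{ with }\ u_i\in\operatorname{ri}\operatorname{dom}\phi_i,\ \ z_i\in\operatorname{ri}\operatorname{dom}\psi_i\ \text{ for all } i,\ \text{ where } x=X(u), \tag{4.2}$$
$$\exists\,v\ \text{ with }\ v_i\in\operatorname{ri}\operatorname{dom}\psi_i^*,\ \ g_i\in\operatorname{ri}\operatorname{dom}\phi_i^*\ \text{ for all } i,\ \text{ where } y=Y(v). \tag{4.3}$$
With "ri" deleted, they express ordinary feasibility. The following is [1; Theorem 6].

**Theorem 5** (stochastic programming duality). *Let all $\phi_i$ and $\psi_i$ be lsc, proper and convex.*

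(a) *Under (4.2), $\inf(\mathcal P^+)=\sup(\mathcal D^+)<\infty$, and $(\mathcal D^+)$ has an optimal solution if this value is finite.*

(b) *Under (4.3), $\inf(\mathcal P^+)=\sup(\mathcal D^+)>-\infty$, and $(\mathcal P^+)$ has an optimal solution if this value is finite.*

(c) *If all $\phi_i$ and $\psi_i$ are piecewise linear-quadratic, then* (a) *and* (b) *remain true with "ri" deleted from (4.2) and (4.3). The optimal values thus agree whenever at least one problem is feasible, and both are attained when they are finite.*

(d) *The same assertions are valid for $(\mathcal P^-)$ and $(\mathcal D^-)$.*

**Proof.** Since the controls determine the states, the full and reduced problems have the same optimal values and optimal controls. It suffices to treat the reduced ones. Define the lsc proper convex functions
$$\phi(u)=\sum_i\pi_i\phi_i(u_i),\qquad \psi(z)=\sum_i\pi_i\psi_i(z_i).$$
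Their conjugates with respect to (2.3) are $\sum_i\pi_i\phi_i^*(g_i)$ and $\sum_i\pi_i\psi_i^*(v_i)$, because the suprema separate by nodes. By (2.4),
$$\Phi^-(u)=\langle p,u\rangle+\phi(u)+\psi(\hat q-\hat Du),\qquad \Psi^-(v)=\langle\hat q,v\rangle-\psi^*(v)-\phi^*(\hat D^*v-p). \tag{4.4}$$
In coordinates that are orthonormal for (2.3), this is a pair of problems $(\mathcal P)$ and $(\mathcal D)$.

The domains of $\phi,\psi,\phi^*,\psi^*$ are products over the nodes, and so are their relative interiors. Hence (4.2) and (4.3) are the hypotheses of Theorem 4(a) and 4(b). In case (c), $\phi$ and $\psi$ are piecewise linear-quadratic, with products of pieces as their pieces, so Theorem 4(c) applies. □

## 5. Saddle Points and Decomposition

The optimality results in [1; Theorems 7 and 8] now need only a computation. With $\phi$ and $\psi$ as in the last proof, the full and reduced Lagrangians of [1] are
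$$L^+(x,u;y,v)=\langle p,u\rangle+\phi(u)-\psi^*(v)+\langle v,q-Cx-Du\rangle+\langle y,x-Ax-Bu-\hat a\rangle,$$
$$L^-(u,v)=\langle p,u\rangle+\phi(u)-\psi^*(v)+\langle v,\hat q-\hat Du\rangle.$$

For given $\bar x$ and $\bar y$, set $\bar p=p-B^*\bar y$ and $\bar q=q-C\bar x$. Let $(\bar{\mathcal P}_i)$ and $(\bar{\mathcal D}_i)$ be the problems of §3 with data $(\bar p_i,\bar q_i,D_i,\phi_i,\psi_i)$, and let
$$\bar L_i(u_i,v_i)=\bar p_i\cdot u_i+\phi_i(u_i)-\psi_i^*(v_i)+v_i\cdot(\bar q_i-D_iu_i).$$
Saddle points refer to minimization in the primal variables and maximization in the dual ones. The states are unrestricted, while $u_i\in\operatorname{dom}\phi_i$ and $v_i\in\operatorname{dom}\psi_i^*$. We write $\bar z_i$ and $\bar g_i$ for the vectors (4.1) formed from $(\bar x,\bar u,\bar y,\bar v)$.

**Theorem 6** (optimality conditions). *Let all $\phi_i$ and $\psi_i$ be lsc, proper and convex. Every saddle point $(\bar x,\bar u;\bar y,\bar v)$ of $L^+$ has $\bar x=X(\bar u)$ and $\bar y=Y(\bar v)$. For any quadruple satisfying these two equations, the following are equivalent:*

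(a) *$\bar g_i\in\partial\phi_i(\bar u_i)$ and $\bar z_i\in\partial\psi_i^*(\bar v_i)$ for every $i$;*

(b) *$(\bar x,\bar u;\bar y,\bar v)$ is a saddle point of $L^+$;*

(c) *$(\bar u,\bar v)$ is a saddle point of $L^-$;*

(d) *$(\bar u_i,\bar v_i)$ is a saddle point of $\bar L_i$ for every $i$;*

(e) *$\bar u$ solves $(\mathcal P^-)$, $\bar v$ solves $(\mathcal D^-)$, and the optimal values agree;*

(f) *$(\bar x,\bar u)$ solves $(\mathcal P^+)$, $(\bar y,\bar v)$ solves $(\mathcal D^+)$, and the optimal values agree.*

**Proof.** The function $L^+$ is affine in each of the unrestricted variables $y$ and $x$, with gradients $x-Ax-Bu-\hat a$ and $y-A^*y-C^*v$. Both must vanish at a saddle point, which gives the two equations.

When those equations hold, $L^+(x,u;\bar y,\bar v)$ and $L^-(u,\bar v)$ each differ by a constant from
$$\sum_i\pi_i\big[\phi_i(u_i)-\bar g_i\cdot u_i\big],$$
while $L^+(\bar x,\bar u;y,v)$ and $L^-(\bar u,v)$ each differ by a constant from
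$$\sum_i\pi_i\big[\bar z_i\cdot v_i-\psi_i^*(v_i)\big].$$
Up to constants, the brackets are $\bar L_i(u_i,\bar v_i)$ and $\bar L_i(\bar u_i,v_i)$. Thus (b), (c) and (d) all reduce to (a).

Next put
$$\gamma_i=\big[\phi_i(\bar u_i)+\phi_i^*(\bar g_i)-\bar u_i\cdot\bar g_i\big]+\big[\psi_i(\bar z_i)+\psi_i^*(\bar v_i)-\bar v_i\cdot\bar z_i\big].$$
Both brackets are nonnegative, and by (F2) they vanish exactly when (a) holds at node $i$. From (2.4) we get $\langle\bar u,\bar g\rangle+\langle\bar v,\bar z\rangle=\langle\hat q,\bar v\rangle-\langle p,\bar u\rangle$, so (4.4) yields
$$\Phi^-(\bar u)-\Psi^-(\bar v)=\sum_i\pi_i\gamma_i. \tag{5.1}$$
By the inequality in (3.1), condition (e) says precisely that this difference is zero. Hence (e) is equivalent to (a), and (f) merely restates (e). □

**Theorem 7** (decomposition by nodes). *Suppose in addition that all $\phi_i$ and $\psi_i$ are piecewise linear-quadratic. Then $\bar u$ solves $(\mathcal P^-)$ if and only if there is a $\bar v$ such that, for $\bar x=X(\bar u)$ and $\bar y=Y(\bar v)$, each $\bar u_i$ solves $(\bar{\mathcal P}_i)$ and each $\bar v_i$ solves $(\bar{\mathcal D}_i)$.*

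**Proof.** By Theorem 5 and (5.1), $\bar u$ is optimal if and only if some $\bar v$ makes every $\gamma_i$ vanish. Since $\bar u_i\cdot\bar g_i+\bar v_i\cdot\bar z_i=\bar q_i\cdot\bar v_i-\bar p_i\cdot\bar u_i$, the number $\gamma_i$ is the objective of $(\bar{\mathcal P}_i)$ at $\bar u_i$ minus that of $(\bar{\mathcal D}_i)$ at $\bar v_i$. By Theorem 4(c), it vanishes if and only if both vectors are optimal. □
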